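# A Short Proof of the Inner Bounds for Multi-Entity Key Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed finite number of entities measure one hidden i.i.d. source through memoryless broadcast channels, and each wants a secret key that is independent of the other keys and of all public helper data. For finite alphabets, Günlü gave inner bounds on the key-leakage-storage regions of this problem under strong secrecy, for both generated and chosen keys. We give a short, self-contained proof of these bounds. Each encoder selects a sequence by a race of exponential random variables and outputs two random labels of the winner. One entropy inequality then yields key uniformity, key independence, strong secrecy, and the privacy-leakage rate. No typical sets, approximation of distributions, Fourier–Motzkin elimination, or earlier coding theorems are used. The resulting encoders and decoders are deterministic. The same code achieves Günlü's two-enrollment inner bounds, with the constraints of that model read as inequalities.

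## I. Introduction

A fingerprint or a physical unclonable function can replace a stored secret key. An encoder measures the identifier and produces a key and public *helper data*, from which a decoder with a second measurement recovers the key [2], [3]. The helper data should reveal almost nothing about the key, reveal little about the identifier [4], and be short [5]. When the encoder's measurement is also noisy, the identifier is called *hidden* [6]. The key is an output of the encoder in the *generated-secret* (GS) model and an input in the *chosen-secret* (CS) model.

Günlü [1] studied $J$ entities that enroll the same hidden identifier and need mutually independent keys. The main result, [1, Theorem 1], gives an achievable region for each of the two models. This paper proves that theorem from first principles.

### A. Related Work and Motivation

The proof in [1], the only one we know of, uses the output statistics of random binning (OSRB) method [7]. Each auxiliary sequence receives three bin indices: the key, the helper data, and an index that serves as shared randomness. The OSRB theorem is invoked three times and the Slepian–Wolf theorem twice. The actual protocol, which has stochastic encoders, is compared with an idealized one in variational distance. The rate of the third index is then removed by Fourier–Motzkin elimination, and privacy is analyzed in two cases.

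We instead use an encoder whose output, averaged over the code, has exactly the desired distribution. It is the discrete Poisson functional representation of Li and El Gamal [8, Remark 1], also known as the Gumbel-max trick. Li and Anantharam combined this representation with random labels and their Poisson matching lemma to obtain a Wyner–Ziv code [9, Theorem 3]. Hentilä, Shkel, and Koivunen [10] applied Poisson matching to rate-limited key generation between two parties. These works are the closest to our construction. Our decoder is a threshold variant of the one in [9], and its analysis does not need the matching lemma.

Bounding the entropy of a hash value by Jensen's inequality and a collision probability goes back to Bennett *et al.* [11] and Hayashi [12], and Lemma 1 below is the moment estimate familiar from [12]. Splitting collisions according to a subset of terminals appears in [7, Theorem 1] and in Zhou [13, Lemma 1]. These two multi-terminal results concern i.i.d. sequences, whereas our sequences are not i.i.d. once the public code is given. Our shortcut is to average over the encoders and the labels in the same application of Jensen's inequality. The dependence on the code is then removed by $\Pr[E|F]\le\Pr[E]/\Pr[F]$.

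### B. Models for Identifier Outputs

As in [1], the source is i.i.d., the channels are memoryless, and the eavesdropper knows the code and the helper data but has no measurement of the source. All alphabets, including the auxiliary ones, are finite, and $J$ does not grow with the blocklength.

### C. Summary of Contributions

- We prove [1, Theorem 1] in full for the GS and CS models, including boundary tuples, with deterministic codes. The tools are elementary probability, Jensen's inequality, and basic properties of entropy.
- The proof needs only a sum-rate condition for each set of entities, which the key-rate bounds of [1] imply.
- The same argument gives the inner bounds of [1, Theorem 2] for two enrollments, with the constraints read as inequalities. The outer bounds of [1] are not treated.

### D. Organization

Section II defines the problem. Sections III and IV state the multi-entity and two-enrollment bounds, which are proved in Sections V and VI. Section VII concludes.

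### E. Notation

Logarithms are to base 2, and $[1:J]=\{1,\dots,J\}$. Bold letters denote sequences of length $n$. For $\mathcal A\subseteq[1:J]$, we write $U_{\mathcal A}=(U_j:j\in\mathcal A)$ and $U_{-j}=U_{[1:J]\setminus\{j\}}$. Omitting the entity index denotes the whole tuple, so $W=W_{[1:J]}$. The symbol $\epsilon_n$ stands for any quantity that decays exponentially in $n$.

## II. Multi-Entity Key Agreement Model

The hidden source $\mathbf X$ is i.i.d. according to $P_X$. Entity $j$ observes the outputs $(\widetilde{\mathbf X}_j,\mathbf Y_j)$ of a memoryless broadcast channel $P_{\widetilde X_jY_j|X}$, and the $J$ channels act independently given $\mathbf X$.

In the GS model, encoder $j$ maps $\widetilde{\mathbf X}_j$ to a key $S_j\in\mathcal S_j$ and helper data $W_j\in\mathcal W_j$. In the CS model, the keys are uniform, mutually independent, and independent of the source and measurements, and encoder $j$ maps $(\widetilde{\mathbf X}_j,S_j)$ to $W_j$. In both models, decoder $j$ maps $(\mathbf Y_j,W_j)$ to an estimate $\hat S_j$.

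**Definition 1** ([1]). A tuple $(R_{\mathrm s,[1:J]},R_\ell,R_{\mathrm w,[1:J]})$ is *achievable* if, for every $\delta>0$, there is a code of some blocklength $n$ with $\log|\mathcal S_j|=nR_{\mathrm s,j}$ such that, for all $j$ and all $\mathcal A\subseteq[1:J]$,

$$\Pr[\hat S\ne S]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$\tfrac1nH(S_j)\ge R_{\mathrm s,j}-\delta\qquad\text{(key uniformity)}\tag{2}$$

$$I(S_{\mathcal A};S_{\mathcal A^c})\le\delta\qquad\text{(strong key independence)}\tag{3}$$

$$\tfrac1nI(\mathbf X;W)\le R_\ell+\delta\qquad\text{(privacy)}\tag{4}$$

$$I(S;W)\le\delta\qquad\text{(strong secrecy)}\tag{5}$$

$$\tfrac1n\log|\mathcal W_j|\le R_{\mathrm w,j}+\delta\qquad\text{(storage).}\tag{6}$$

The closures of the sets of achievable tuples for the two models are denoted by $\mathcal C_{\rm gs}$ and $\mathcal C_{\rm cs}$.

## III. Inner Bounds

For test channels $P_{U_j|\widetilde X_j}$, all single-letter quantities are evaluated under

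$$P_X\prod_{j=1}^JP_{\widetilde X_jY_j|X}\,P_{U_j|\widetilde X_j}.\tag{7}$$

**Theorem 1** (Günlü [1, Theorem 1]). *For every choice of test channels with finite alphabets, $\mathcal C_{\rm gs}$ contains all tuples that satisfy, for all $j\in[1:J]$,*

$$0\le R_{\mathrm s,j}\le I(U_j;Y_j)-I(U_j;U_{-j})\tag{8}$$

$$R_\ell\ge\sum_{k=1}^J\max\{0,\,I(U_k;X)-I(U_k;Y_k)\}\tag{9}$$

$$R_{\mathrm w,j}\ge I(U_j;\widetilde X_j)-I(U_j;Y_j)\tag{10}$$

$$R_{\mathrm s,j}+R_{\mathrm w,j}\le H(U_j|U_{-j}).\tag{11}$$

*Likewise, $\mathcal C_{\rm cs}$ contains all tuples that satisfy (8), (9), and, for all $j\in[1:J]$,*

$$R_{\mathrm w,j}\ge I(U_j;\widetilde X_j)-I(U_j;U_{-j})\tag{12}$$

$$R_{\mathrm w,j}\le H(U_j|U_{-j}).\tag{13}$$

The proof in Section V also establishes the next two statements.

**Corollary 1.** *Theorem 1 remains true if (11) and (13) are dropped, (8) is relaxed to $R_{\mathrm s,j}\ge0$ and*

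$$\sum_{j\in\mathcal A}\big(R_{\mathrm s,j}+H(U_j|Y_j)\big)\le H(U_{\mathcal A})\qquad\forall\mathcal A\subseteq[1:J],\tag{14}$$

*and (12) is replaced by*

$$R_{\mathrm w,j}\ge R_{\mathrm s,j}+I(U_j;\widetilde X_j)-I(U_j;Y_j).\tag{15}$$

**Corollary 2** (cf. [1, Corollary 1]). *If $I(U_j;Y_j)\ge I(U_j;X)$ for all $j$, then (9) reduces to $R_\ell\ge0$. If all these inequalities are strict, then Theorem 1 holds with (4) strengthened to $I(\mathbf X;W)\le\delta$.*

## IV. Bounds for a Multi-Enrollment Model

In the *two-enrollment model*, $J=2$ and the four measurements $\widetilde X_1,Y_1,\widetilde X_2,Y_2$ are outputs of independent copies of one channel with input $X$. Achievability is as in Definition 1, with (3) and (5) replaced by

$$I(S_1;W)\le\delta,\qquad I(S_2;W)\le\delta,\qquad I(W_1;W_2)\le\delta.\tag{16}$$

**Theorem 2** (inner bounds of [1, Theorem 2]). *In the two-enrollment model, fix any test channels with finite alphabets. A tuple with*

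$$0\le R_{\mathrm s,j}\le I(U_j;Y_j),\qquad R_\ell\ge\sum_{k=1}^2\big(I(U_k;X)-I(U_k;Y_k)\big)\tag{17}$$

*lies in the closure of the achievable set for the GS model if (10) holds, and for the CS model if $R_{\mathrm w,j}\ge I(U_j;\widetilde X_j)$, for $j=1,2$.*

**Remark 1.** In [1, Definition 2], the constraints (2), (4), and (6) are written as equalities, and the regions in [1, Theorem 2] also have upper bounds involving the leakage and storage rates. We use inequalities, so those extra bounds can be omitted. Some such reading is necessary for the inner bound. If the $U_j$ are independent of the measurements and have large entropy, the region in [1] contains tuples with $R_\ell>H(X)$, which no code attains with equality.

## V. Proof of Theorem 1

The upper bound in (8) says that $R_{\mathrm s,j}+H(U_j|Y_j)\le H(U_j|U_{-j})$. It implies (14), because the chain rule gives $\sum_{j\in\mathcal A}H(U_j|U_{-j})\le H(U_{\mathcal A})$. Moreover, (8) and (12) imply (15). It therefore suffices to work under the hypotheses of Corollary 1.

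### A. Proof for the GS Model

**Rates.** Put

$$a_j=I(U_j;\widetilde X_j)-I(U_j;Y_j)=H(U_j|Y_j)-H(U_j|\widetilde X_j),$$

which is nonnegative by data processing. An entity with $R_{\mathrm s,j}=0$ is given a constant key and constant helper data, and the remaining entities still satisfy the hypotheses. We may thus assume that all $R_{\mathrm s,j}>0$.

Since $\mathcal C_{\rm gs}$ is closed, it suffices to achieve arbitrary rational key rates $s_j\in(0,R_{\mathrm s,j})$. Given $\delta>0$, choose $\eta\in(0,\delta/J)$ and rational numbers $\lambda_j,w_j$ such that

$$s_j+2\eta\le R_{\mathrm s,j},\qquad a_j<\lambda_j<w_j<a_j+\eta.\tag{18}$$

Let $n\to\infty$ through values for which all $ns_j$ and $nw_j$ are integers. We write $p$ for the marginal and conditional distributions of the $n$-fold product of (7).

**Code.** For each $j$ and each $\mathbf u\in\mathcal U_j^n$, draw

- a *clock* $T_j(\mathbf u)$, exponentially distributed with mean 1,
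- a uniform *key label* of $ns_j$ bits,
- a uniform *helper label* of $nw_j$ bits.

All draws are independent of each other and of the source and measurements. Together they form the public code $C$. Encoder $j$ computes

$$\mathbf U_j=\arg\min_{\mathbf u}\frac{T_j(\mathbf u)}{p(\mathbf u|\widetilde{\mathbf X}_j)},\tag{19}$$

where $t/0=\infty$ and ties are broken in a fixed order. It outputs the two labels of $\mathbf U_j$ as $(S_j,W_j)$. Decoder $j$ forms the list

$$\mathcal L_j=\{\mathbf u:\ T_j(\mathbf u)\le2^{n\lambda_j}p(\mathbf u|\mathbf Y_j)\}\tag{20}$$

and outputs the key label of the first member whose helper label is $W_j$. If there is none, it outputs a fixed string.

Let $\tau_j$ be the minimum value in (19). Given the source and all measurements, the ratios in (19) are independent exponential variables whose rates $p(\mathbf u|\widetilde{\mathbf X}_j)$ sum to 1. Hence

$$\Pr[\mathbf U_j=\mathbf u,\ \tau_j>t\mid\mathbf X,\widetilde{\mathbf X},\mathbf Y]=\int_t^\infty p(\mathbf u|\widetilde{\mathbf X}_j)e^{-r}\,dr=p(\mathbf u|\widetilde{\mathbf X}_j)e^{-t},\tag{21}$$

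independently over $j$. Averaged over the code, $(\mathbf U,\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ therefore has exactly the distribution $p$. Each $\tau_j$ is independent of this tuple and exponential with mean 1.

**Two lemmas.** The first lemma is the only asymptotic estimate we need.

**Lemma 1.** *Let $Z$ be a product of $n$ i.i.d. copies of a positive random variable $\zeta$ that takes finitely many values. If $\gamma\ge0$ and $\gamma>\mathbb E\log\zeta$, then $\mathbb E\log(1+Z)\le n\gamma+\epsilon_n$.*

*Proof.* The function $\rho\mapsto\mathbb E[(2^{-\gamma}\zeta)^\rho]$ equals 1 at $\rho=0$ and has a negative derivative there. It thus takes a value $\theta<1$ at some $\rho\in(0,1]$. Since $(1+z)^\rho\le1+z^\rho$, we have $\ln(1+z)\le z^\rho/\rho$. Therefore,

$$\mathbb E\log(1+Z)\le n\gamma+\mathbb E\log(1+2^{-n\gamma}Z)\le n\gamma+\frac{\theta^n}{\rho\ln2}.\qquad\blacksquare$$

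For the second lemma, let each $K_j$ be either $W_j$ or $(S_j,W_j)$. Let $m_j$ be its length in bits, and let $m=\sum_jm_j$. Let $\mathbf V$ be either $\mathbf X$ or a constant, and define

$$Z_{\mathcal A}=p(\mathbf U_{\mathcal A}|\mathbf V)\prod_{j\in\mathcal A}\frac{2^{m_j}}{p(\mathbf U_j|\widetilde{\mathbf X}_j)},\qquad Z_\emptyset=1.$$

By (21), $Z_{\mathcal A}$ is a product of the kind in Lemma 1, and its factors have mean logarithm

$$\mu_{\mathcal A}=\sum_{j\in\mathcal A}\Big(\frac{m_j}{n}+H(U_j|\widetilde X_j)\Big)-H(U_{\mathcal A}|V).\tag{22}$$

**Lemma 2.** *We have*

$$m-H(K|\mathbf V,C)\le\mathbb E\log\sum_{\mathcal A\subseteq[1:J]}Z_{\mathcal A}.$$

*Proof.* Draw a second tuple of encoder measurements $\widetilde{\mathbf X}'$ from $p(\cdot|\mathbf V)$, independently of $(\widetilde{\mathbf X},C)$ given $\mathbf V$. Encode it with the same code to obtain $\mathbf U'$ and $K'$. Then

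$$\begin{aligned}-H(K|\mathbf V,C)&\overset{(a)}{=}\mathbb E\log\Pr[K'=K\mid\mathbf V,\widetilde{\mathbf X},C]\\&\overset{(b)}{\le}\mathbb E\log\Pr[K'=K\mid\mathbf V,\widetilde{\mathbf X},\mathbf U]\end{aligned}\tag{23}$$

where $(a)$ holds because, given $(\mathbf V,\widetilde{\mathbf X},C)$, the value of $K$ is fixed and $K'$ has distribution $P_{K|\mathbf V,C}$. Step $(b)$ is Jensen's inequality, which applies because $\mathbf U$ is a function of $(\widetilde{\mathbf X},C)$.

Condition on $(\mathbf V,\widetilde{\mathbf X},\mathbf U)=(\mathbf v,\tilde{\mathbf x},\mathbf u)$. The label tables are independent of $(\mathbf V,\widetilde{\mathbf X},\mathbf U,\mathbf U')$. Thus, if $\mathbf U_j'=\mathbf u_j$ holds exactly for $j\in\mathcal A$, then $K'=K$ has probability $\prod_{j\notin\mathcal A}2^{-m_j}$. Summing over $\mathcal A$ gives

$$2^m\Pr[K'=K\mid\mathbf v,\tilde{\mathbf x},\mathbf u]\le\sum_{\mathcal A}\Pr[\mathbf U'_{\mathcal A}=\mathbf u_{\mathcal A}\mid\mathbf v,\tilde{\mathbf x},\mathbf u]\prod_{j\in\mathcal A}2^{m_j}.\tag{24}$$

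Furthermore,

$$\begin{aligned}\Pr[\mathbf U'_{\mathcal A}=\mathbf u_{\mathcal A}\mid\mathbf v,\tilde{\mathbf x},\mathbf u]&\overset{(a)}{=}\Pr[\mathbf U'_{\mathcal A}=\mathbf u_{\mathcal A}\mid\mathbf v,\tilde{\mathbf x},\mathbf U_{\mathcal A}=\mathbf u_{\mathcal A}]\\&\overset{(b)}{\le}\frac{\Pr[\mathbf U'_{\mathcal A}=\mathbf u_{\mathcal A}\mid\mathbf v,\tilde{\mathbf x}]}{\Pr[\mathbf U_{\mathcal A}=\mathbf u_{\mathcal A}\mid\mathbf v,\tilde{\mathbf x}]}\overset{(c)}{=}\frac{p(\mathbf u_{\mathcal A}|\mathbf v)}{\prod_{j\in\mathcal A}p(\mathbf u_j|\tilde{\mathbf x}_j)}\end{aligned}\tag{25}$$

where $(a)$ holds because, given $(\mathbf v,\tilde{\mathbf x})$, the tuple $\mathbf U_{\mathcal A^c}$ depends only on the clocks of entities outside $\mathcal A$, and these are independent of $\widetilde{\mathbf X}'$ and the other clocks. Step $(b)$ is $\Pr[E|F]\le\Pr[E]/\Pr[F]$, and $(c)$ is (21) applied to each of the two encodings. Combining (23)–(25) proves the lemma. $\blacksquare$

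For a fixed code $c$, let $P_e(c)$ be the error probability in (1), and define

$$D(c)=n\sum_j(s_j+w_j)-H(S,W|C=c),\qquad L(c)=I(\mathbf X;W|C=c).$$

All three quantities are nonnegative. We bound their means in turn.

**Reliability.** Decoder $j$ is correct unless $\mathbf U_j\notin\mathcal L_j$ or another member of $\mathcal L_j$ has helper label $W_j$.

For the first event, put $Z=2^{-n\lambda_j}p(\mathbf U_j|\widetilde{\mathbf X}_j)/p(\mathbf U_j|\mathbf Y_j)$. Since $T_j(\mathbf U_j)=\tau_j\,p(\mathbf U_j|\widetilde{\mathbf X}_j)$,

$$\Pr[\mathbf U_j\notin\mathcal L_j]=\Pr[\tau_j>1/Z]\overset{(a)}{=}\mathbb E\,e^{-1/Z}\overset{(b)}{\le}\mathbb E\log(1+Z)\overset{(c)}{\le}\epsilon_n$$

where $(a)$ follows by (21) and $(b)$ from $e^{-1/z}\le z/(1+z)\le\log(1+z)$. Step $(c)$ is Lemma 1 with $\gamma=0$, as the mean logarithm is $a_j-\lambda_j<0$.

For the second event, the clocks are independent of $\mathbf Y_j$ and $\Pr[T_j(\mathbf u)\le t]\le t$, so (20) gives $\mathbb E|\mathcal L_j|\le2^{n\lambda_j}$. The label tables are independent of $(\mathbf U_j,\mathcal L_j)$, so this event has probability at most $2^{n(\lambda_j-w_j)}$. A union bound gives $\mathbb EP_e(C)\le\epsilon_n$.

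**Secrecy.** Apply Lemma 2 with $K_j=(S_j,W_j)$ and constant $\mathbf V$. For every nonempty $\mathcal A$, (22), (18), and (14) give

$$\mu_{\mathcal A}<\sum_{j\in\mathcal A}\big(R_{\mathrm s,j}+H(U_j|Y_j)\big)-H(U_{\mathcal A})\le0.$$

Since $1+\sum_iz_i\le\prod_i(1+z_i)$ for $z_i\ge0$, Lemma 1 with $\gamma=0$ yields

$$\mathbb ED(C)\le\sum_{\mathcal A\ne\emptyset}\mathbb E\log(1+Z_{\mathcal A})\le\epsilon_n.\tag{26}$$

**Privacy.** Apply Lemma 2 with $K_j=W_j$ and $\mathbf V=\mathbf X$. By (7), $p(\mathbf u_{\mathcal A}|\mathbf x)=\prod_{j\in\mathcal A}p(\mathbf u_j|\mathbf x)$, so $\sum_{\mathcal A}Z_{\mathcal A}=\prod_j(1+Z_{\{j\}})$. By (22) and (18),

$$\mu_{\{j\}}<\gamma_j:=\max\{0,\ I(U_j;X)-I(U_j;Y_j)+\eta\}.$$

Lemma 1 and (9) now give

$$\mathbb EL(C)\le n\sum_jw_j-H(W|\mathbf X,C)\le n\sum_j\gamma_j+\epsilon_n\le n(R_\ell+J\eta)+\epsilon_n.\tag{27}$$

**Choice of a code.** Take a code $c$ for which $L(c)/n+n\big(P_e(c)+D(c)\big)$ is at most its mean. This mean is at most $R_\ell+J\eta+o(1)$. Since $J\eta<\delta$, for large $n$ we obtain

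$$L(c)/n\le R_\ell+\delta,\qquad P_e(c)+D(c)\le(R_\ell+\delta)/n\le\delta.$$

This proves (1) and (4), while (6) follows from (10) and (18).

The entropy of a binary string is at most its length. By subadditivity, any two disjoint groups $F,G$ of the strings $S_1,\dots,S_J,W_1,\dots,W_J$ therefore satisfy $H(S,W)\le n\sum_j(s_j+w_j)-I(F;G)$ under the code $c$. This gives the first of the inequalities

$$I(F;G)\le D(c),\qquad ns_j-H(S_j)\le D(c),\tag{28}$$

and the second follows in the same way. Hence (2), (3), and (5) hold, and the proof for the GS model is complete.

Under the strict inequalities of Corollary 2, a small enough $\eta$ makes every $\gamma_j$ zero. Then (27) gives $\mathbb EL(C)\le\epsilon_n$, and we choose $c$ with $P_e(c)+D(c)+L(c)\le\epsilon_n$ instead. $\blacksquare$

### B. Proof for the CS Model

We use the usual one-time pad, as in [1], [4]. Condition (15) implies (10), so the code above is available. Denote its keys and helper data by $(S^*_j,W^*_j)$. Given a chosen key $S_j$ of $ns_j$ bits, encoder $j$ publishes

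$$W_j=(W^*_j,\ S_j\oplus S^*_j).$$

The decoder removes the pad with its estimate of $S_j^*$, so the error probability is unchanged. Constraints (2) and (3) hold by assumption. The storage rate is $s_j+w_j<R_{\mathrm s,j}+a_j\le R_{\mathrm w,j}$ by (18) and (15).

Since $S$ is uniform and independent of $(\mathbf X,S^*,W^*)$, the string $S\oplus S^*$ is independent of $(\mathbf X,W^*)$. Thus $I(\mathbf X;W)=L(c)$, and

$$I(S;W)=H(W^*,S\oplus S^*)-H(W^*,S^*)\le D(c).\tag{29}$$

This completes the proof of Theorem 1 and both corollaries. $\blacksquare$

## VI. Proof of Theorem 2

In this model $U_j-X-Y_j$ is a Markov chain, so the leakage bound in (17) coincides with (9). If a key rate is zero, make the outputs of that enrollment constant and apply Corollary 1 with $J=1$ to the other.

Otherwise, use the rates and the code of Section V-A. The reliability and privacy analyses did not use (14), so they remain valid. For secrecy, apply Lemma 2 with constant $\mathbf V$, $K_1=(S_1,W_1)$, and $K_2=W_2$, and let $D_1(c)=m-H(K|C=c)$. By (17) and (18), $s_j+w_j+H(U_j|\widetilde X_j)<H(U_j)$, so $\mu_{\{1\}}$ and $\mu_{\{2\}}$ are negative. Moreover,

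$$\begin{aligned}\mu_{\{1,2\}}&<s_1+2\eta+H(U_1|Y_1)+H(U_2|Y_2)-H(U_1,U_2)\\&\overset{(a)}{\le}H(U_2|Y_2)-H(U_2|U_1)\\&\overset{(b)}{=}H(U_2|\widetilde X_1)-H(U_2|U_1)\overset{(c)}{\le}0\end{aligned}$$

where $(a)$ follows by (17) and (18), $(b)$ holds because $(U_2,Y_2)$ and $(U_2,\widetilde X_1)$ have the same distribution, and $(c)$ follows from the Markov chain $U_2-\widetilde X_1-U_1$.

As in (26), $\mathbb ED_1(C)\le\epsilon_n$. The same holds for $D_2$, defined by exchanging the indices. Choose a code as before, with $D_1+D_2$ in place of $D$. The argument for (28) then gives (2) and (16), which settles the GS model.

For the CS model, the hypotheses imply (15), and we pad the keys as in Section V-B. The second padded key is independent of $(S_1,S^*,W^*)$, so the computation in (29) gives $I(S_1;W)\le D_1(c)$. Symmetrically, $I(S_2;W)\le D_2(c)$. The two padded keys and $W^*$ are mutually independent, so $I(W_1;W_2)=I(W_1^*;W_2^*)\le D_1(c)$. The other constraints follow as in Section V-B. $\blacksquare$

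## VII. Conclusion

For finite alphabets and a fixed number of entities, the multi-entity inner bounds of [1] follow from an exponential race, a threshold decoder, and one entropy inequality. Without side information, that inequality gives key uniformity, key independence, and strong secrecy. With the hidden source as side information, it gives the privacy-leakage rate. The argument concerns achievability only and does not close the gap to the outer bounds of [1].

## References

[1] O. Günlü, "Multi-entity and multi-enrollment key agreement with correlated noise," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021; arXiv:2005.08210.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

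[4] T. Ignatenko and F. M. J. Willems, "Biometric systems: Privacy and secrecy aspects," *IEEE Trans. Inf. Forensics Security*, vol. 4, no. 4, 2009.

[5] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[6] O. Günlü and G. Kramer, "Privacy, secrecy, and storage with multiple noisy measurements of identifiers," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 11, 2018; arXiv:1601.06756.

[7] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014; arXiv:1203.0730.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018; arXiv:1701.02827.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021; arXiv:1812.03616.

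[10] H. Hentilä, Y. Y. Shkel, and V. Koivunen, "Communication-constrained secret key generation: Second-order bounds," *IEEE Trans. Inf. Theory*, 2024.

[11] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

[12] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011; arXiv:0904.0308.

[13] L. Zhou, "Multiple private key generation for continuous memoryless sources with a helper," arXiv:2009.02852, 2020.
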